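# Belief Formation and the Gain from Ignoring Weak Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with finitely many states of mind observes a geometrically distributed number of independent signals and then acts. Compte and Postlewaite (2012) state that, with two theories of the world, every simple mental process without absorbing subsets is improved by ignoring weak evidence. We show that this fails, in some problem, for every such process that does not restart on a fixed cycle. We then prove a more general result in its place. Take any mental process and any finite number of theories, with positive likelihoods that satisfy no linear relation with positive probability. There is a process with the same states that ignores weak evidence in every sufficiently frequent state, otherwise rarely departs from the original, and is at least as informative in Blackwell's sense. The initial state is covered when enough signals are expected. The gain has an explicit lower bound. The new process depends on the signal distributions and the stopping probability, but not on the prior or the payoffs.

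> The art of being wise is the art of knowing what to overlook.
>
> William James

## 1 Introduction

A Bayesian has no reason to discard a signal, however little it says. Matters are different for someone who can hold only a few distinct opinions, since every revision he makes is a large one. Consider the following example.

Anna regards each of her suppliers as unreliable, average or reliable. A delivery from a reliable supplier arrives an hour late. If she downgrades him, she has overreacted. If she does not, the delay is forgotten. The second error looks smaller, which suggests that she should overlook small delays.

Compte and Postlewaite (2012), henceforth CP, turn this thought into their main result. They consider mental processes that respond only to the direction of the evidence, or to its direction and a coarse measure of its strength. They state that ignoring sufficiently weak evidence, with no other change, raises welfare by a first-order amount.

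The argument is persuasive if Anna must decide right after the late delivery. If she decides later, the downgrade also changes how subsequent deliveries are recorded, and that may be useful. Our aim is to find a form of CP's result that survives this difficulty.

We first show that the difficulty is general. With two theories, CP's statement fails for every simple process without absorbing subsets, unless the process restarts on a fixed cycle (Proposition 1). The remedy is to ignore weak evidence while slightly adjusting the response to other evidence. For simple processes, and weak evidence with a regular density, there is an explicit adjustment outside the initial state that depends on the problem through a single number (Proposition 2).

Our main result, Proposition 3, applies to every mental process, every stopping probability and any finite number of theories, under a nondegeneracy assumption on likelihoods. It gives a process with the same states that ignores weak evidence in all sufficiently frequent states. The initial state is included when the horizon is long enough. This process is at least as good for all priors and payoffs at once. Its gain is bounded below without any error term, and under regularity conditions the bound yields CP's inequalities when the continuation probability is bounded away from zero. Finally, if the process has no absorbing subset and the horizon is long, the ignored evidence need not be very weak, provided the remaining evidence spans it (Proposition 4).

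The closest earlier work is Compte (2023). He studies a counter with two theories and arbitrarily many signals. His Proposition 4 already shows that censoring weak evidence can hurt a Bayesian agent, and he identifies "regular" problems in which it helps an agent whose beliefs are monotone in the counter. Our Proposition 1 extends the failure to all noncyclic simple processes without absorbing subsets, using short horizons.

That *optimal* finite memories discard information is well known. Hellman and Cover (1970) show that, in the long run, nearly optimal automata need only the most extreme signals. Wilson (2014) characterizes optimal protocols for two theories and a given decision problem under geometric stopping, and finds that they are sticky. Chatterjee and Hu (2023) find stickiness in sequential analysis, and Leung (2020) studies long-run learning with many theories. Our question is CP's: whether an arbitrary process can be improved. The idea of measuring the gain by the cost of moves made on weak evidence is also theirs. To our knowledge, the Blackwell improvement, its quantitative form and the construction behind it are new.

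Section 2 presents the model. Section 3 compares mental processes, Section 4 draws consequences, and Section 5 discusses the restrictions. Proofs are in the Appendix.

## 2 The model

*Decision problem.* The true theory $\theta$ belongs to a finite set $\Theta$ with at least two elements. A decision problem consists of a full-support prior $\pi^0$ and a compact set $U\subset\mathbb R^\Theta$ of payoff vectors. The value of belief $\pi$ is $v(\pi)=\max_{u\in U}\pi\cdot u$.

In CP's problems there are two theories and two actions. Action $i$ pays $\mathbf 1\{i=\theta\}-c_i$, where the costs are observed before acting and have full support on $[0,1]^2$. Here $U$ consists of the expected payoff vectors of cost-contingent rules. With two theories we identify a belief with the probability of theory 1.

*Signals.* Given $\theta$, signals are independent with distribution $P_\theta$ and positive density $f_\theta$ with respect to $\mu=\sum_\theta P_\theta$. Only likelihoods matter, so we identify a signal $x$ with the vector $f(x)=(f_\theta(x))_\theta$. Its *strength* is
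$$l(x)=\max_\theta f_\theta(x)/\min_\theta f_\theta(x).$$
Given $\beta>0$, a signal is *weak* if it lies in $A_\beta=\{l\le 1+\beta\}$, and *strong* otherwise. We write $\varepsilon=\max_\theta P_\theta(A_\beta)$.

With two theories, let $L=f_1/f_2$. The *direction* of a signal is $+$ if $L>1$ and $-$ if $L<1$, and $L=1$ has probability zero.

The agent acts after $n\ge1$ signals with probability $(1-\lambda)\lambda^{n-1}$, where $\lambda\in[0,1)$.

*Mental processes.* A mental process has a set $S$ of $N$ states, an initial state $s_0$, and measurable transition probabilities $T(t\mid s,x)$. It *ignores* $x$ in state $s$ if $T(s\mid s,x)=1$. Its transition matrices are $M_\theta(s,t)=\int T(t\mid s,x)\,dP_\theta$. It has *no absorbing subset* if these matrices are irreducible.

With two theories, a process is *simple* if it moves from $s$ to a state $s^+$ or $s^-$ determined by the direction of the signal. CP's leading example is a counter with three states, started in the middle.

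*Computations.* Distributions on $S$ are row vectors, and $\delta_s$ is the point mass at $s$. Let $\phi_\theta$ be the distribution of the state when the agent acts, and $\psi_\theta$ its distribution just before the last signal. They are the unique solution of
$$\psi_\theta=(1-\lambda)\delta_{s_0}+\lambda\phi_\theta,\qquad \phi_\theta=\psi_\theta M_\theta. \tag{1}$$
If there is no absorbing subset, and $p$ is the smallest positive entry of the matrices $M_\theta$, then
$$\phi_\theta(s)\ge(\lambda p)^{N-1}/N\quad\text{for all } s,\theta. \tag{2}$$
Indeed $\phi_\theta\ge\lambda\phi_\theta M_\theta$, some state has probability at least $1/N$, and $s$ can be reached from it in at most $N-1$ steps.

*Welfare.* Let $\phi(s)=\sum_\theta\pi^0_\theta\phi_\theta(s)$. Let $\pi(s)$ be the posterior in state $s$, and let $u(s)\in U$ be optimal at $\pi(s)$. Both are arbitrary if $\phi(s)=0$. Welfare is
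$$W(T)=\sum_s\phi(s)v(\pi(s)),$$
and welfare without information is $\underline W=v(\pi^0)$. The loss from acting in state $s$ as one would in state $t$ is
$$R(s,t)=\pi(s)\cdot\big(u(s)-u(t)\big)\ge0 .$$

A process $T^*$ *dominates* $T$ if there is a stochastic matrix $G$ with $\phi_\theta=\phi^*_\theta G$ for all $\theta$. This is the order of Blackwell (1953). It implies $W(T^*)\ge W(T)$ in every decision problem.

## 3 Comparing mental processes

### 3.1 Ignoring weak evidence and changing nothing else

Let $T^\beta$ ignore weak signals and otherwise follow $T$. Put $\underline q=\min_s\phi(s)$. CP's Proposition 2 states that, for a simple process with no absorbing subset, there are $a,\beta_0>0$ such that
$$W(T^\beta)-W(T)\ge a\beta\,\underline q\,[W(T)-\underline W]\quad\text{for all }\lambda\text{ and all }\beta\le\beta_0. \tag{CP}$$
Their Proposition 3 covers processes that distinguish finitely many levels of strength. It replaces the bracket by $\Delta^2$, where $\Delta$ is the smallest difference between the posteriors of two states.

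Call a simple process *cyclic* if, for some $m\ge1$, every sequence of $m$ directions leads from $s_0$ back to $s_0$. A cyclic process forgets everything at fixed dates. CP's counter is not cyclic.

**Proposition 1:** *Let there be two theories, and let $T$ be a simple process that has no absorbing subset and is not cyclic. There is a problem of CP's type, with smooth positive signal densities, in which the following holds for every sufficiently small $\lambda>0$:*
$$W(T^\beta)<W(T)\quad\text{for all sufficiently small }\beta>0.$$

This contradicts both of CP's statements. The step that fails is their Lemma 1. It treats a history that ends in $s$ under $T^\beta$, and elsewhere under $T$, as carrying nearly the posterior of $s$. But a history consisting of one weak signal ends in $s_0$ under $T^\beta$ and carries nearly the prior, which may be far from $\pi(s_0)$.

Exempting the initial state does not rescue $T^\beta$. Take a symmetric problem with zero costs, in which a signal points to the truth with probability $p$. Let the process pass through two further states regardless of the first two signals, record the direction of the third, and then return to $s_0$. Then $W-\underline W=\lambda^2(p-\frac12)+O(\lambda^3)$. If weak evidence is ignored outside $s_0$, a record is made in three steps only when the second signal is strong. The value of information is then at most $(1-\varepsilon)\lambda^2(p-\frac12)+O(\lambda^3)$.

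### 3.2 An improvement of simple processes

A weak signal acts almost like a coin toss. A toss just before the decision is harmful, while an earlier toss has an effect of either sign. We therefore remove the first kind and retain the second.

Suppose weak evidence in each direction has probability $\gamma\beta+O(\beta^2)$ under each theory, with $\gamma>0$. Define the *replay process* $T^r$ as follows.

- In $s_0$ it follows $T$.
- In any other state it ignores weak signals.
- In any other state $s$, on a strong signal, it first moves to $s^+$ with probability $\lambda\gamma\beta$, moves to $s^-$ with the same probability, and otherwise remains in $s$. It then responds to the signal as $T$ does from the state reached.

**Proposition 2:** *Let there be two theories, let $T$ be simple with no absorbing subset, and let weak evidence satisfy the condition above. For each decision problem there are $C,\beta_0>0$ such that, for all $\lambda\in[0,1)$ and $\beta\le\beta_0$,*
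$$W(T^r)-W(T)\ge\lambda\gamma\beta\sum_{s\ne s_0}\phi(s)\big[R(s,s^+)+R(s,s^-)\big]-C\beta^2 .$$

Given $T$ and $\beta$, the replay process depends only on the number $\lambda\gamma$. The same process therefore serves all problems that share this number.

### 3.3 Generalization

Replay loses the small amount of information that weak signals contain, which accounts for the term $C\beta^2$. To obtain exact dominance we recover that information from other signals. This requires some variety among them.

**Assumption 1:** For every nonzero $c\in\mathbb R^\Theta$, the event $\{c\cdot f(x)=0\}$ has probability zero.

With two theories this says that $L$ has no atoms, whereas CP exclude only an atom at 1. With any number of theories, it holds for normal signals with distinct means and a common nonsingular covariance matrix. We measure the variety of signals by
$$\omega(\tau)=\sup_{c\ne0}\ \max_\theta\ P_\theta\Big(\big|c\cdot f(x)\big|\le\tau\sum_{\theta'}|c_{\theta'}|f_{\theta'}(x)\Big).$$
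Under Assumption 1, $\omega(\tau)\to0$ as $\tau\to0$.¹ With two theories and a bounded density for $\log L$, we have $\omega(\tau)\le D\tau$ for some constant $D$.²

Given a process $T$, let
$$q(s)=\min_\theta\phi_\theta(s),\qquad e(s,t)=\min_\theta\int_{A_\beta}T(t\mid s,x)\,dP_\theta .$$
Thus $q(s)$ measures how frequent state $s$ is, and $e(s,t)$ measures how often weak evidence moves the agent from $s$ to $t$. Let $S_\beta$ be the set of states with
$$q(s)\ge6\,\omega(4\beta),$$
where $s_0$ is included only if, in addition, $1-\lambda\le\beta q(s_0)/2$.

For small $\beta$, the set $S_\beta$ contains every visited state other than $s_0$. If $\omega(\tau)\le D\tau$, a state $s\ne s_0$ belongs to it whenever $\beta\le q(s)/(24D)$. Write $\|\cdot\|$ for total variation distance.

**Proposition 3:** *Suppose Assumption 1 holds. For every mental process $T$, every $\lambda\in[0,1)$ and every $\beta>0$, there is a process $T^*$, with the same states and the same initial state, that has the following properties.*

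*(i) $T^*$ ignores all weak signals in every state of $S_\beta$.*

*(ii) Elsewhere $T^*$ rarely departs from $T$. For every $\theta$,*
$$\sum_s\psi^*_\theta(s)\int_{\{x:\,(s,x)\notin S_\beta\times A_\beta\}}\big\|T^*(\cdot\mid s,x)-T(\cdot\mid s,x)\big\|\,dP_\theta\le3\varepsilon .$$

*(iii) $T^*$ dominates $T$.*

*(iv) In every decision problem,*
$$W(T^*)-W(T)\ge\frac\lambda2\sum_{s\in S_\beta\setminus\{s_0\}}\ \sum_{t\ne s}\phi(s)\,e(s,t)\,R(s,t).$$

*The process $T^*$ does not depend on the decision problem. It can be taken deterministic if $T$ is deterministic.*

The original process may randomize, use any feature of the signals, and have absorbing states. No constant in the statement depends on the number of states or of theories, or on how quickly the process mixes.

The proof rests on an exchange. Histories that leave $s$ on a weak signal carry nearly the posterior $\pi(s)$. Histories that arrive in $s$ carry a range of posteriors around $\pi(s)$. Some of the arrivals can therefore be selected to match the departures exactly, under every theory at once. Diverting those arrivals allows the agent to cancel the departures at no cost. Diverting fewer of them yields the gain.

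*CP's bounds.* With two theories, let $\underline\varepsilon$ be the smallest probability, over theories and directions, of a weak signal in a given direction.

**Corollary 1:** *Let there be two theories, let Assumption 1 hold, and let $\lambda>0$. Suppose $S_\beta$ contains every $s\neq s_0$, and that $v$ is twice differentiable with $0<\underline m\le v''\le\overline m$ on an open interval containing the posteriors.*

*(a) If $T$ is simple, has no absorbing subset and has $N\ge2$ states, then*
$$W(T^*)-W(T)\ge\frac{\lambda\,\underline m}{2\overline m\,(N-1)}\ \underline\varepsilon\,\underline q\,[W(T)-\underline W].$$

*(b) If all weak signals of one direction move $T$ from some $s\ne s_0$ to a fixed state $t\ne s$, then*
$$W(T^*)-W(T)\ge\tfrac14\lambda\,\underline m\,\underline\varepsilon\,\underline q\,\Delta^2 .$$

Suppose, in case (a), that CP's costs have a continuous positive density and that $\underline\varepsilon$ is at least proportional to $\beta$. For $\lambda$ bounded away from zero, (2) gives a common range of $\beta$ and a common compact interval of posteriors. Inequality (CP) then holds with $T^*$ in place of $T^\beta$, and with $a$ and $\beta_0$ independent of $\lambda$. Part (b) is the counterpart of CP's Proposition 3.

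---

¹ Otherwise there are unit vectors $c_n\to c$ and numbers $\tau_n\to0$ whose events have probability bounded away from zero under some $\theta$. The indicators of these events tend to zero wherever $c\cdot f\ne0$, which contradicts dominated convergence.

² For $\tau<1$, the event is either empty or confines $\log L$ to an interval of length $2\log\frac{1+\tau}{1-\tau}$.

## 4 Consequences

*Efficient processes.* A process that cannot be improved must make the bound in (iv) vanish. This gives a quantitative form of stickiness for any finite number of theories.

**Corollary 2:** *Let Assumption 1 hold and let $\lambda>0$. Suppose that $T$ is optimal, among processes with $N$ states, in some decision problem with strictly convex $v$. Then, from every visited state $s\in S_\beta\setminus\{s_0\}$, weak signals almost surely lead only to states with posterior $\pi(s)$. The same holds if $T$ dominates every $N$-state process that dominates it.*

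*Long horizons.* The thresholds in Proposition 3 are small. When many signals are expected, far more can be ignored. Call a threshold $b>0$ *spanning* if, for every $c\in\mathbb R^\Theta$,
$$c\cdot f\ge0\ \text{ a.e. on }\{l>1+b\}\quad\Longrightarrow\quad c\cdot f\ge0\ \text{ a.e.}$$

With two theories, $b$ is spanning whenever evidence stronger than $1+b$ occurs with positive probability in both directions. With any number of theories, every $b$ is spanning if signals can come arbitrarily close to revealing each theory.

**Proposition 4:** *Let Assumption 1 hold, let $T$ have no absorbing subset, and let $b$ be spanning. There is $\lambda_0<1$ such that, for every $\lambda\in[\lambda_0,1)$ and every $\beta>0$, some process with the same states and initial state has the following properties. It ignores all evidence of strength at most $1+b$ in every state, including $s_0$, and it satisfies (iii) and (iv) of Proposition 3.*

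The reliance on strong signals is in the spirit of Hellman and Cover (1970). Here it comes with exact dominance over a given process at a finite expected horizon. The spanning condition fails when $b$ removes all the evidence in one direction and leaves some in the other. This is the situation CP associate with superstition.

## 5 Discussion

*The initial state.* Some restriction at $s_0$ is unavoidable. Let $\lambda=0$, and let $T$ have two states that record the direction of the signal. This process attains the total variation distance between $P_1$ and $P_2$. A two-state process that dominates it must attain the same distance, so it must also record the direction. It therefore leaves its initial state on all evidence of one direction, however weak, and it gains nothing. Thus part (i) cannot always include $s_0$, and the bound in (iv) must vanish at $\lambda=0$.

*What the agent must know.* An attraction of $T^\beta$ is that it requires no knowledge of the problem. Our improvements require some. The replay process uses $\lambda\gamma$, and the process of Proposition 3 uses $\lambda$ and the signal distributions. Neither uses the prior or the payoffs. We do not show that one modification improves a process across arbitrary signal distributions. Proposition 1 shows that the most natural candidate does not.

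## 6 Appendix

### Proof of Proposition 1

Let $m$ be the length of the shortest nonempty sequence of directions leading from $s_0$ back to $s_0$. If direction $+$ has probability $p$, the probability of returning at date $m$ is
$$\rho(p)=\sum_{j=0}^m n_jp^j(1-p)^{m-j},$$
where $n_j$ counts the returning sequences with $j$ plus signs.

The polynomials $p^j(1-p)^{m-j}$ are linearly independent. If $\rho$ were constant, we would thus have $n_j=n_0\binom mj$ for all $j$. Since $n_0\in\{0,1\}$ and $\rho\ne0$, every sequence of length $m$ would return, and $T$ would be cyclic. Hence $\rho$ is not constant.

Take prior $1/2$ and signals in $[0,1]$ with Lebesgue densities $1+k(x-\frac12)$ under theory 1 and $1$ under theory 2. Direction $+$ has probabilities $p_1=\frac12+\frac k8$ and $p_2=\frac12$. Choose $k\in(0,2)$ with $\rho(p_1)\ne\rho(p_2)$. As $\lambda\to0$,
$$\pi(s_0)\to\bar\pi=\frac{\rho(p_1)}{\rho(p_1)+\rho(p_2)}\ne\frac12 .$$
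The posteriors $\pi(s_0^+)$ and $\pi(s_0^-)$ converge to limits $\pi^+\ge\frac12\ge\pi^-$. Both limits equal $\frac12$ if the two states coincide.

The agent takes action 1 when his belief exceeds $z=(1+c_1-c_2)/2$. Let the costs have a density, so that $v$ is continuously differentiable. At the prior, using the rule that is optimal for belief $\pi$ entails the loss
$$B(\pi)=E\big[\,2|z-\tfrac12|\ \mathbf 1\{z\text{ lies between }\tfrac12\text{ and }\pi\}\big],$$
which is continuous in $\pi$.

Weak evidence in each direction has probability $\beta/k+O(\beta^2)$ under each theory. By (1), the right derivative in $\beta$ at $0$ of the distribution $\phi_\theta$ under $T^\beta$ is
$$k^{-1}\big(2\delta_{s_0}-\delta_{s_0^+}-\delta_{s_0^-}\big)+O(\lambda).$$
For $\lambda>0$ all states have positive probability. The right derivative of $W(T^\beta)$ at $0$ is therefore obtained by holding the bounded vectors $u(s)$ fixed. As $\lambda\to0$ it converges to
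$$k^{-1}\big[B(\pi^+)+B(\pi^-)-2B(\bar\pi)\big].$$

First take a cost density under which $z$ lies strictly between $\frac12$ and $\bar\pi$. Then $B(\bar\pi)>0$ is the maximum of $B$, and at least one of $B(\pi^+)$ and $B(\pi^-)$ is zero. The bracket is negative. It remains negative when this density is mixed with a small multiple of the uniform density, which gives full support. The derivative is then negative for all small $\lambda>0$. ∎

### Proof of Proposition 2

Let $Q$ be the matrix whose row $s_0$ is zero and whose row $s\ne s_0$ is $\gamma\beta(\delta_{s^+}+\delta_{s^-}-2\delta_s)$. Ignoring weak signals outside $s_0$ subtracts $Q$ from the transition matrix, and replay adds $\lambda QM_\theta$, up to terms of second order. Uniformly in $\lambda$,
$$M^r_\theta=M_\theta-Q+\lambda QM_\theta+O(\beta^2).$$

Put $\hat\phi_\theta=\phi_\theta-\lambda\phi_\theta Q$ and
$$\hat\psi_\theta=(1-\lambda)\delta_{s_0}+\lambda\hat\phi_\theta=\psi_\theta-\lambda^2\phi_\theta Q.$$
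Since $\psi_\theta Q=\lambda\phi_\theta Q$,
$$\hat\psi_\theta M^r_\theta=\phi_\theta-\lambda\phi_\theta Q+\lambda^2\phi_\theta QM_\theta-\lambda^2\phi_\theta QM_\theta+O(\beta^2)=\hat\phi_\theta+y_\theta,$$
where $y_\theta=O(\beta^2)$ has coordinates summing to zero. By (1),
$$(\phi^r_\theta-\hat\phi_\theta)(I-\lambda M^r_\theta)=y_\theta.$$

On the invariant subspace of vectors summing to zero, the irreducible matrix $M_\theta$ has no eigenvalue equal to 1 and none of modulus above 1. So $I-\lambda M_\theta$ is invertible there for every $\lambda\in[0,1]$. By compactness the inverses are uniformly bounded, and the same holds for $M^r_\theta$ when $\beta$ is small.

Hence $\phi^r_\theta=\hat\phi_\theta+O(\beta^2)$ uniformly in $\lambda$. An agent who uses $T^r$ and keeps the decisions $u(s)$ gains the stated sum, up to $O(\beta^2)$. Optimal decisions do at least as well. ∎

### Proof of Proposition 3

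We start with the lemma that makes the exchanges possible. Given probability vectors $\psi_\theta$ on $S$ and a bounded measurable function $g(r,x)$, write
$$F_\theta(g)=\sum_r\psi_\theta(r)\int g(r,x)\,dP_\theta .$$

**Lemma 1:** *Let $0\le g\le1$ and $\tau>0$, and suppose $m_\theta:=F_\theta(g)\ge2\omega(\tau)$ for all $\theta$. Let $h\in\mathbb R^\Theta$ be positive, with $\max h\le(1+\tau)\min h$. Then there is $g'$ with*
$$0\le g'\le(\max h+\min h)\,g\qquad\text{and}\qquad F_\theta(g')=h_\theta m_\theta\ \text{ for all }\theta .$$

**Proof:** The set $Y=\{F(yg):|y(r,x)|\le1\}$ is convex. It is compact by weak compactness in $L^2(\mu)$. Its support function is
$$H(c)=\sum_r\int g(r,x)\Big|\sum_\theta c_\theta\psi_\theta(r)f_\theta(x)\Big|\,d\mu .$$

Put $n(r,x)=\sum_\theta|c_\theta|\psi_\theta(r)f_\theta(x)$. Let $B_r$ be the set on which the absolute value in the integral is at most $\tau n(r,x)$. Either $n(r,\cdot)=0$, or $P_\theta(B_r)\le\omega(\tau)$ for all $\theta$. Therefore
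$$H(c)\ge\tau\sum_r\Big(\int gn\,d\mu-\int_{B_r}n\,d\mu\Big)\ge\tau\sum_\theta|c_\theta|\big(m_\theta-\omega(\tau)\big)\ge\frac\tau2\sum_\theta|c_\theta|m_\theta .$$
So $Y$ contains every vector $w$ with $|w_\theta|\le\tau m_\theta/2$ for all $\theta$.

Let $\bar h=(\max h+\min h)/2$. Since $|h_\theta-\bar h|\le\tau\bar h/2$, there is $y$ with $|y|\le1$ and $F_\theta(yg)=m_\theta(h_\theta-\bar h)/\bar h$ for all $\theta$. Take $g'=\bar h(1+y)g$. ∎

If $S_\beta$ is empty, take $T^*=T$. Otherwise $\omega(4\beta)\le\frac16$. Since $\omega(1)=1$, this forces $\beta<\frac14$. A weak signal satisfies $|f_\theta-f_{\theta'}|\le\beta(f_\theta+f_{\theta'})$, so $\varepsilon\le\omega(\beta)\le\frac16$.

Write $A=A_\beta$, $E=S_\beta\times A$ and $S^\circ=S_\beta\setminus\{s_0\}$. We use the following fact repeatedly:

$(*)$ For $y\ge0$, the integrals $\int_Ay\,dP_\theta$ differ across theories by a factor of at most $1+\beta$.

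*Step 1: a better use of the last signal.* In this step, sums over $(s,t)$ run over $s\in S^\circ$ and $t\ne s$. Let
$$e_\theta(s,t)=\int_AT(t\mid s,x)\,dP_\theta.$$
Recall that $\psi_\theta(s)=\lambda\phi_\theta(s)$ for $s\in S^\circ$.

Let $T^1$ ignore weak signals in $S^\circ$ and otherwise follow $T$. Then
$$\psi_\theta M^1_\theta=\phi_\theta+\sum_{s,t}\lambda\phi_\theta(s)\,e_\theta(s,t)\,(\delta_s-\delta_t).$$

For each pair with $\lambda e(s,t)>0$, apply Lemma 1 with
$$\tau=4\beta,\qquad g=T(s\mid\cdot,\cdot),\qquad h_\theta=\lambda\big(3e_\theta(s,t)-2e(s,t)\big).$$
Here $m_\theta=\phi_\theta(s)\ge6\omega(4\beta)$. By $(*)$, $h_\theta$ lies between $\lambda e(s,t)$ and $(1+3\beta)\lambda e(s,t)$. We obtain a function $g_{st}$ with
$$0\le g_{st}\le3e(s,t)\,T(s\mid\cdot,\cdot),\qquad F_\theta(g_{st})=\lambda\phi_\theta(s)\big(3e_\theta(s,t)-2e(s,t)\big).$$
For the other pairs, $g_{st}=0$ satisfies the same relations.

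Since $\sum_{t}e(s,t)\le\varepsilon$, we have $\sum_tg_{st}\le3\varepsilon\,T(s\mid\cdot,\cdot)\le\frac12T(s\mid\cdot,\cdot)$. We may therefore define $T^2$ from $T$ by shifting, at each $(r,x)$, probability $g_{st}(r,x)$ from destination $s$ to destination $t$. Then
$$\psi_\theta M^2_\theta=\phi_\theta-\sum_{s,t}\lambda\phi_\theta(s)\big(3e_\theta(s,t)-2e(s,t)\big)(\delta_s-\delta_t).$$

Let $\tilde T=\frac34T^1+\frac14T^2$. The terms in $e_\theta(s,t)$ cancel, leaving
$$\phi'_\theta:=\psi_\theta\tilde M_\theta=\phi_\theta+\frac\lambda2\sum_{s,t}\phi_\theta(s)\,e(s,t)\,(\delta_s-\delta_t)=\phi_\theta(I-Q). \tag{3}$$
Here row $s\in S^\circ$ of $Q$ is $\frac\lambda2\sum_{t\ne s}e(s,t)(\delta_t-\delta_s)$, and the other rows are zero. The matrix $Q$ does not depend on $\theta$.

*Step 2: a process that generates $\phi'$.* The matrix $Q$ is the generator of a continuous-time Markov chain with exit rates at most $\varepsilon/2$. Hence
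$$G=(I-Q)^{-1}=\int_0^\infty \exp(-y)\exp(yQ)\,dy$$
is stochastic, with $G(s,s)\ge1/(1+\varepsilon/2)$. Moreover $\delta_{s_0}G=\delta_{s_0}$ and $\phi'_\theta G=\phi_\theta$.

Define
$$T'(t\mid s,x)=\sum_rG(s,r)\,\tilde T(t\mid r,x),\qquad\psi'_\theta=(1-\lambda)\delta_{s_0}+\lambda\phi'_\theta .$$
Then $\psi'_\theta G=\psi_\theta$, so
$$\psi'_\theta M'_\theta=\psi'_\theta G\tilde M_\theta=\psi_\theta\tilde M_\theta=\phi'_\theta.$$
By uniqueness in (1), $T'$ generates the distributions $\phi'_\theta$.

Every process that generates these distributions satisfies (iii), because $\phi'_\theta G=\phi_\theta$. It also satisfies (iv): by (3), keeping the decisions $u(s)$ yields exactly the gain stated there.

We record three further properties.

- **(a)** $\phi'_\theta\ge\phi_\theta/2$. Indeed, (3) subtracts from coordinate $t$ at most $\frac12\sum_s\psi_\theta(s)M_\theta(s,t)=\frac12\phi_\theta(t)$.
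- **(b)** $T'\ge T/9$ pointwise. Indeed $T^2\ge T/2$, so $\tilde T\ge T/8$, and $G(s,s)\ge12/13$.
- **(c)** $\|T'(\cdot\mid s,x)-T(\cdot\mid s,x)\|\le5\varepsilon/4$ for $(s,x)\notin E$. Indeed $T^1=T$ there, $T^2$ is within $3\varepsilon$ of $T$, and $1-G(s,s)\le\varepsilon/2$.

*Step 3: removing all responses to weak evidence.* From now on $F$ is computed with $\psi'$. For a transition rule $T''$, define
$$J_\theta(T'')=\sum_{s\in S_\beta}\psi'_\theta(s)\int_A\big(1-T''(s\mid s,x)\big)\,dP_\theta,$$
$$D_\theta(T'')=\sum_s\psi'_\theta(s)\int_{\{x:(s,x)\notin E\}}\|T''(\cdot\mid s,x)-T'(\cdot\mid s,x)\|\,dP_\theta .$$

Let $\mathcal T$ be the set of rules that satisfy, for all $\theta$,
$$\psi'_\theta M''_\theta=\phi'_\theta,\qquad J_\theta(T'')+D_\theta(T'')\le\varepsilon .$$
This set contains $T'$, and by (1) all its members generate $\phi'$. It is convex, closed and bounded in a finite product of copies of $L^2(\mu)$, and hence weakly compact. Let $T^*$ minimize the continuous affine function $\sum_\theta J_\theta$ on $\mathcal T$.

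Suppose the minimum is positive. Write $e^*_\theta(s,t)=\int_AT^*(t\mid s,x)\,dP_\theta$. There are then $s\in S_\beta$ and $t\ne s$ such that
$$w_\theta:=\psi'_\theta(s)\,e^*_\theta(s,t)>0\quad\text{for all }\theta .$$

Write $\psi'_\theta(s)=k_\theta\phi'_\theta(s)$. If $s\ne s_0$, then $k_\theta=\lambda$. If $s=s_0$, then $k_\theta=\lambda+(1-\lambda)/\phi'_\theta(s_0)$. This lies in $[1,1+\beta]$, by (a) and the condition $1-\lambda\le\beta q(s_0)/2$.

Put $y_\theta=k_\theta e^*_\theta(s,s)$, so that $y_\theta\le\frac54\cdot\frac16<\frac14$. Let $g(r,x)=T^*(s\mid r,x)$ outside $\{s\}\times A$, and let $g=0$ on $\{s\}\times A$. By (a),
$$m_\theta=F_\theta(g)=\phi'_\theta(s)(1-y_\theta)\ge\tfrac38q(s)\ge2\omega(4\beta).$$

Let
$$h_\theta=\frac{w_\theta}{m_\theta}=\frac{k_\theta e^*_\theta(s,t)}{1-y_\theta}.$$
By $(*)$, the numerators differ across theories by a factor of at most $(1+\beta)^2\le1+\frac94\beta$. So do the numbers $y_\theta$. As $y_\theta<\frac14$, the denominators differ by a factor of at most $1+\frac13\cdot\frac94\beta$. Thus
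$$\frac{\max h}{\min h}\le\Big(1+\frac94\beta\Big)\Big(1+\frac34\beta\Big)\le1+4\beta .$$
Lemma 1 gives $g'\ge0$, bounded by a multiple of $g$, with $F_\theta(g')=w_\theta$ for all $\theta$.

For small $\alpha>0$, modify $T^*$ in two ways.

1. On $\{s\}\times A$, shift probability $\alpha T^*(t\mid s,x)$ from destination $t$ to destination $s$.
2. Outside $\{s\}\times A$, shift probability $\alpha g'(r,x)$ from destination $s$ to destination $t$.

The two shifts cancel in $\psi'_\theta M^*_\theta$. The first lowers $J_\theta$ by $\alpha w_\theta$ and leaves $D_\theta$ unchanged. The second raises $D_\theta$ by at most $\alpha w_\theta$. It does not raise $J_\theta$, because at a point $(r,x)\in E$ with $r\ne s$ it cannot lower the probability of staying in $r$. The modified rule thus belongs to $\mathcal T$ and has a smaller value of $\sum_\theta J_\theta$, a contradiction.

The minimum is therefore zero. After a change on pairs $(s,x)$ that have probability zero, $T^*$ satisfies (i). By (c), the left side of (ii) is at most $D_\theta(T^*)+5\varepsilon/4\le3\varepsilon$. Step 2 gives (iii) and (iv). The construction uses neither $\pi^0$ nor $U$.

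*Step 4: deterministic transitions.* We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite atomless measures, and nonnegative measurable functions $g_1,\dots,g_N$ summing to one, there is a measurable partition $B_1,\dots,B_N$ such that, under each of the measures, the mass of $B_j$ equals the integral of $g_j$.

The measures $P_\theta$ are atomless by Assumption 1. If $T$ is deterministic, apply the theorem to $T^*(\cdot\mid s,x)$ separately on each set
$$\{x:(s,x)\notin E,\ T(t\mid s,x)=1\}.$$
This preserves the matrices $M^*_\theta$. It also preserves the left side of (ii), since on such a set the distance equals $1-T^*(t\mid s,x)$. ∎

### Proof of the corollaries

For Corollary 1, Taylor's theorem gives $R(s,t)\ge\frac12\underline m\,(\pi(s)-\pi(t))^2$. Part (b) follows by keeping one term of (iv).

For part (a), let $d=\max_s|\pi(s)-\pi(s_0)|$. The variance of the posterior is at most $d^2$, so $W(T)-\underline W\le\frac12\overline m\,d^2$. Take a shortest path to $s_0$ from a state attaining $d$. It has at most $N-1$ transitions. None of them starts at $s_0$, and each has $e(s,t)\ge\underline\varepsilon$. By the Cauchy–Schwarz inequality, the squared changes of posterior along the path sum to at least $d^2/(N-1)$. So (iv) is at least
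$$\frac{\lambda\,\underline q\,\underline\varepsilon\,\underline m\,d^2}{4(N-1)},$$
which gives the result.

For Corollary 2, strict convexity gives $R(s,t)>0$ whenever $\pi(s)\ne\pi(t)$. For such a pair, $e(s,t)>0$ would make $T^*$ strictly better than $T$. This contradicts optimality. It also contradicts the second hypothesis, since $T^*$ dominates $T$ and is strictly better in any problem with strictly convex $v$, such as a quadratic scoring rule. Finally, by $(*)$, $e(s,t)=0$ means that the move has probability zero under every theory. ∎

### Proof of Proposition 4

Let $\lambda\ge\frac12$, and take $T'$, $\phi'$ and $\psi'$ from Step 2 above. If $S_\beta$ is empty, take $T'=T$. It suffices to generate $\phi'$ with a process that moves only on $\{l>1+b\}$. By (2) and (a), $\psi'_\theta(s)\ge\hat q$ for a constant $\hat q>0$ that is independent of $\lambda$ and $\beta$.

Let $Z$ be the compact convex set of vectors $(\int g\,dP_\theta)_\theta$ with $0\le g\le1$. Let $Z_b$ be the subset obtained from functions that vanish on $\{l\le1+b\}$. Let $C=\bigcup_nnZ_b$, which is a convex cone.

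Every nonzero $z\in Z$ lies in the interior of $C$. Otherwise, separation gives $c\ne0$ with $c\cdot z\le0$ and $c\cdot z'\ge0$ for all $z'\in C$. Then $c\cdot f\ge0$ almost everywhere on $\{l>1+b\}$, and hence almost everywhere. By Assumption 1 the inequality is strict almost everywhere. This gives $c\cdot z>0$, a contradiction.

In particular, $\mathbf 1=(1,\dots,1)$ is interior to $C$. Also, every compact subset of the interior of $C$ lies in some $nZ_b$, because it is covered by finitely many polytopes with vertices in $C$.

Write $M_{st}=(M_\theta(s,t))_\theta$. Choose a spanning tree of $S$ made of directed edges $(s,t)$ with $M_{st}\ne0$. Choose $\rho>0$ so that, for each tree edge, the closed sup-norm ball $B_{st}$ with center $M_{st}/9$ and radius $\rho$ is interior to $C$. Put $\zeta=\rho\hat q/(2N)$. The set
$$K=(Z+\zeta\mathbf 1)\ \cup\bigcup_{(s,t)\text{ in the tree}}(Z+\zeta\mathbf 1+B_{st})$$
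is a compact subset of the interior of $C$. So $\eta K\subset Z_b/N$ for some $\eta\in(0,1]$. Choose $\lambda_0\in[\frac12,1)$ with $(1-\lambda_0)/\eta\le\rho\hat q/2$. None of these choices depends on $\lambda$ or $\beta$.

Now let $\lambda\ge\lambda_0$. For an array $d=(d_{st})_{s\ne t}$ of vectors in $\mathbb R^\Theta$, define the net inflow
$$\mathcal N_\theta(d)(t)=\sum_{s\ne t}\big[\psi'_\theta(s)\,d_{st,\theta}-\psi'_\theta(t)\,d_{ts,\theta}\big].$$
By (1), a process generates $\phi'$ if its off-diagonal transition probabilities have net inflow
$$\mathcal N_\theta(M')=\phi'_\theta-\psi'_\theta=(1-\lambda)(\phi'_\theta-\delta_{s_0}).$$

We seek such probabilities in the form
$$M^*_{st}=\eta\,(M'_{st}+\zeta\mathbf 1+d_{st}),$$
with $d$ supported on the tree. The requirement is
$$\mathcal N_\theta(d)=(\eta^{-1}-1)\,\mathcal N_\theta(M')-\zeta\,\mathcal N_\theta(\mathbf 1).$$
The right side sums to zero and has $\ell^1$ norm at most $2(1-\lambda)/\eta+2N\zeta\le2\rho\hat q$.

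On a tree, every vector summing to zero is the net inflow of a signed flow. The flow on an edge is the sum of the vector over the component containing the head of that edge, so its absolute value is at most half the $\ell^1$ norm. Dividing by $\psi'_\theta(s)\ge\hat q$ gives a solution with $|d_{st,\theta}|\le\rho$.

We have $M'_{st}\in Z$ for all pairs. By (b), we also have $M'_{st}-M_{st}/9\in Z$. Hence $M^*_{st}\in\eta K\subset Z_b/N$ for all $s\ne t$.

There are therefore functions $0\le g_{st}\le1/N$, vanishing on $\{l\le1+b\}$, with $\int g_{st}\,dP_\theta=M^*_\theta(s,t)$ for all $\theta$. Let the process move from $s$ to $t\ne s$ with probability $g_{st}(x)$, and stay in $s$ otherwise. It ignores the required evidence in every state and generates $\phi'$. By Step 2 it satisfies (iii) and (iv). ∎
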